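# Discounted Transformation-Kernel Estimation of Unbounded Copula Densities

Claude

*Autonomous unpublished manuscript*

## Abstract

The transformation-kernel estimator of a copula density contains an unbounded multiplier, which Wen and Wu (2020) damp with a taper. Their global theory uses a weight that cancels the multiplier. We ask whether the taper controls it in the unweighted error. At the usual bandwidth order $n^{-1/6}$ it does not. For Gaussian copulas with nonzero correlation, the normalized integrated squared error has a positive stable limit. If the absolute correlation exceeds $2/3$, no choice of tapering parameters is consistent in this error. We propose instead to subtract the kernel height of one observation before back-transforming. For bandwidths $n^{-a}$ with $0<a<1/2$, the resulting rank estimator is $L^r$ consistent for every bivariate copula density in $L^r$, $1<r\le2$. With a suitable bandwidth, it attains the exact minimax rates over classes of possibly unbounded densities with two derivatives in the transformed domain. For the class that admits tail dependence, the classical rate holds if and only if $r<4/3$.

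JEL Classification: C13; C14

Keywords: *copula density; transformation; tapering; minimax rate; stable law*

## 1 Introduction

A copula density $c$ describes the dependence between two continuous variables separately from their marginal distributions. It lives on the unit square and is often unbounded at the corners. The transformation-kernel estimator (TKE) of Charpentier et al. (2007) and Geenens et al. (2017) accommodates both features. It smooths the normal scores of the data and multiplies the result by a Jacobian $M$, which is itself unbounded. Wen and Wu (2020) attribute the erratic boundary behavior of the TKE to this multiplier. Their modified transformation-kernel estimator (MTK) tapers it by the exponential of a quadratic form.

Wen and Wu show that the MTK dominates the TKE in asymptotic mean integrated squared error with weight $1/M$. This weight removes the multiplier from the criterion. Their result therefore establishes a bias correction, and leaves open whether the taper controls the multiplier. We study that question through the unweighted error, and ask which taper is best.

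Existing global results do not answer it. Genest et al. (2009) and Autin et al. (2010) obtain optimal or nearly optimal squared error rates for wavelet estimators over Besov classes. At smoothness two, these classes contain only bounded densities. Bouezmarni et al. (2013) treat unbounded densities at the corners and on interior compact sets. Ngounou Bakam and Pommeret (2020) prove that a Legendre estimator is consistent for square integrable densities, a condition that excludes tail dependence (Beare, 2010).

In ordinary density estimation, minimax rates are known to change with the loss exponent, the tails and the boundedness of the density (Goldenshluger and Lepski, 2014; Lepski and Willer, 2017). Beta and gamma kernel estimators are known to lose optimality at large exponents (Bertin and Klutchnikoff, 2011; Ouimet, 2026). Those results concern directly observed data and unweighted smoothness classes.

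We make three contributions, all for $L^r$ losses with $1<r\le2$ and a Gaussian product kernel.

First, we introduce a data-dependent taper with no tuning parameter. For polynomially decreasing bandwidths no smaller than $n^{-1/2}$, we bound its risk for every copula density in $L^r$, including the effect of using ranks.

Second, we find the minimax rates, with their logarithmic factors, under a second order smoothness condition and a tail condition on $c(U,V)$. These conditions admit the Gaussian copulas and, for $r<2$, the Clayton copulas. The new estimator attains the rates with one global bandwidth, which may depend on the class. We know of no earlier matching bounds for copula classes that contain these families.

Third, we locate the bandwidth order at which the TKE and MTK lose consistency, for Gaussian copulas and for a class of tail dependent copulas. In the Gaussian case we also obtain the limit law of the integrated squared error, over a range of bandwidths that includes the usual order.

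Section 2 defines the estimators and Section 3 gives the risk bound. Section 4 treats minimax rates, Section 5 treats the TKE and MTK, and Section 6 concludes. Assumptions and proofs are in the appendices.

## 2 Estimator

### 2.1 Preliminaries

Let $(X_i,Y_i)$, $i=1,\dots,n$, be an i.i.d. sample with copula $C$, and put $(U_i,V_i)=(F_X(X_i),F_Y(Y_i))$. The pseudo-data $(\hat U_i,\hat V_i)$ are the marginal ranks divided by $n+1$. With $\Phi$ and $\phi$ the standard normal distribution function and density, let

$$Z_i=(S_i,T_i)=(\Phi^{-1}(U_i),\Phi^{-1}(V_i)),$$

and define $\hat Z_i=(\hat S_i,\hat T_i)$ likewise from the pseudo-data. We identify $(u,v)$ with $z=(s,t)=(\Phi^{-1}(u),\Phi^{-1}(v))$. The multiplier is

$$M(z)=\{\phi(s)\phi(t)\}^{-1}=2\pi e^{|z|^2/2},$$

and $Z_i$ has density $g=c/M$. Throughout, $\|\cdot\|_r$ is the unweighted $L^r$ norm on the unit square, so that

$$\|Mf\|_r^r=\int_{\mathbb R^2}|f|^rM^q\,dz,\qquad q=r-1.$$

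Given a bandwidth $h$, set

$$N=nh^2,\qquad \tau=\frac1{2\pi N},\qquad \hat k_i(z)=e^{-|z-\hat Z_i|^2/(2h^2)},\qquad \hat g=\tau\sum_{i=1}^n\hat k_i .$$

The TKE and MTK are

$$\hat c_t=M\hat g,\qquad \hat c_m=\eta^{-1}e^{-\theta_1(s^2+t^2)-\theta_2st}\,\hat c_t ,$$

where $\eta$ normalizes $\hat c_m$. Wen and Wu take $\boldsymbol\theta=(\theta_1,\theta_2)$ of order $h^2$. Their optimal bandwidth has order $n^{-1/6}$ in general and $n^{-1/10}$ for Gaussian copulas. The choice $\boldsymbol\theta=0$ gives the TKE.

### 2.2 Discounted transformation-kernel estimator

An isolated observation produces a peak of height $\tau$ in $\hat g$, however small $g$ is nearby. The multiplier can magnify this peak by a power of $n$. Since $|\hat Z_i|^2\le4\log n$, a taper with $\boldsymbol\theta=O(h^2)$ changes it only by a factor $1+O(h^2\log n)$.

We remove such peaks directly. The discounted transformation-kernel estimator (DTK) is

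$$\hat c_d=M(\hat g-\tau)_+=\Big(\hat c_t-\frac{M}{2\pi nh^2}\Big)_+ . \tag{2.1}$$

It is the TKE times the taper $(1-\tau/\hat g)_+$, which depends on the amount of nearby data.

**Remark 1.** *At a fixed interior point the discount is $O(N^{-1})$, so it does not change pointwise limit distributions on the scale $N^{-1/2}$. Adding the nonnegative constant $1-\int\hat c_d$ gives a probability density and at most doubles $\|\hat c_d-c\|_r$.*

**Remark 2.** *Subtracting a constant is a familiar device. It appears as absolute discounting of counts (Ney et al., 1994), as soft thresholding (Donoho and Johnstone, 1994), and in corrections of density estimates (Glad et al., 2003). What we show is that the height of a single observation suffices here, without logarithmic inflation and with ranks as data.*

## 3 Asymptotic properties

Let $\Delta_yg(z)=g(z+y)+g(z-y)-2g(z)$ and $M_n=\min(M,n^3)$, and put

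$$W(z)=\frac1{(1+|s|)\phi(s)}+\frac1{(1+|t|)\phi(t)}.$$

Define a bias term and a stochastic term by

$$\mathcal B=\sup_{|y|\le h}\int|\Delta_yg|^rM_n^q\,dz,\qquad \mathcal V=\int g^r\min\Big\{1,\frac{g^{-1}+W}{N}\Big\}^{r/2}M^q\,dz .$$

In $\mathcal V$, the quantity $(Ng)^{-1}$ is the order of the relative variance of a kernel estimate, and $W/N$ accounts for the ranks. The truncation at one is the relative error of estimating zero.

**Theorem 1.** *Under Assumptions 1 and 2 in Appendix A, there are constants $C_0$ and $n_0$, depending only on $r$ and $a_0$, such that for $n\ge n_0$,*

$$\mathbb E\|\hat c_d-c\|_r^r\le C_0(\mathcal B+\mathcal V).$$

*If also $nh^2\to\infty$, the right side tends to zero for every fixed copula density $c\in L^r$.*

Consistency thus needs no continuity, positivity or boundedness of $c$. The condition $c\in L^r$ cannot be dropped, since the loss of the DTK is otherwise infinite.

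## 4 Optimal smoothing and minimax rates

Let $\mathcal C(r,\kappa,R)$ be the class of copula densities satisfying Assumptions 3 and 4. The index $\kappa\in[0,1]$ measures how unbounded $c$ may be, through the condition $\mathbb P\{c(U,V)>Rx^\kappa\}\le1/x$. Put

$$\delta=1-\kappa(r-1),\qquad r_\kappa=\frac{2+2\kappa}{1+2\kappa},$$

and

$$\psi_n=\begin{cases} n^{-r/3}, & r<r_\kappa,\\ n^{-r/3}(\log n)^{2/3}, & r=r_\kappa,\ \kappa<1,\\ n^{-r/3}(\log n)^{2/9}, & r=r_\kappa,\ \kappa=1,\\ n^{-r\delta/(r+\delta)}, & r>r_\kappa,\ \kappa<1,\\ (n\log n)^{-r(2-r)/2}, & r>r_\kappa,\ \kappa=1.\end{cases}$$

**Theorem 2.** *Fix $1<r\le2$, $\kappa\in[0,1]$ with $\delta>0$, and $R\ge4$. Under Assumption 1,*

$$\inf_{\tilde c}\ \sup_{c\in\mathcal C(r,\kappa,R)}\mathbb E\|\tilde c-c\|_r^r\asymp\psi_n .$$

*The lower bound holds even for estimators that know the margins. The DTK with $h\asymp\psi_n^{1/(2r)}$ attains the upper bound.*

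For squared error, the rate is $(\log n/n)^{2/3}$ when $\kappa=0$ and $n^{-2(1-\kappa)/(3-\kappa)}$ when $0<\kappa<1$. For $\kappa=1$, the classical rate $n^{-r/3}$ holds exactly when $r<4/3$.

**Remark 3.** *A Gaussian copula with correlation $\rho$ satisfies the tail condition with $\kappa=|\rho|$ (see Appendix B.4). The growth condition of Geenens et al. (2017) and Wen and Wu (2020) gives $c(u,v)\le K/\{u(1-u)\}$, and hence the tail condition with $\kappa=1$ and $R=4K$.*

*By Hölder's inequality, Assumption 3 implies Assumption 4, with a larger $R$, whenever $g$ is twice continuously differentiable and $|\nabla^2g|/g$ grows at most polynomially. This covers the Gaussian copulas. It also covers Clayton copulas with positive parameter, for which $\log c$ has bounded first and second derivatives in $(\log u,\log v)$.*

## 5 Quadratic tapering under Gaussian and tail dependent copulas

Without the discount, a few extreme observations can determine the whole integrated squared error.

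**Theorem 3.** *Suppose that Assumption 1 holds and the copula is Gaussian with $\kappa=|\rho|\in(0,1)$. Let $h\asymp n^{-a}$ with $(1-\kappa)/6<a<1/2$, and let $\boldsymbol\theta=O_p(h^2)$, possibly data dependent. Then*

$$2h^2n^{1-\kappa}\Big(\frac{2\pi\kappa\log n}{1+\kappa}\Big)^{(1+\kappa)/2}\|\hat c_m-c\|_2^2\xrightarrow{d}\Lambda ,$$

*where $\Lambda$ is positive stable, with*

$$\mathbb Ee^{-x\Lambda}=\exp\Big\{-\Gamma\Big(\frac\kappa{1+\kappa}\Big)x^{1/(1+\kappa)}\Big\},\qquad x\ge0.$$

The taper affects neither the normalization nor the limit. Throughout this bandwidth range the error is of larger order than $n^{-2(1-\kappa)/3}$, so it exceeds the rate of Theorem 2 by a power of $n$. The next result identifies when it fails to vanish.

**Theorem 4.** *Suppose that Assumption 1 holds, that $h\asymp n^{-a}$ with $0<a<1/2$, and that either*

*(i) the copula is Gaussian and $\kappa=|\rho|\in(0,1)$; or*

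*(ii) Assumption 3 holds with $\kappa=1$ and $r<2$, and $\liminf_{u\downarrow0}C(u,u)/u>0$.*

*For $\boldsymbol\theta=O_p(h^2)$, the error $\|\hat c_m-c\|_r$ tends in probability to zero if $(\kappa+2a)(r-1)<1$, and to infinity if $(\kappa+2a)(r-1)>1$. In the latter case there is an $\epsilon>0$ such that*

$$\mathbb P\Big\{\inf_\Pi\|e^{\Pi}\hat c_t-c\|_r>\epsilon\Big\}\to1, \tag{5.1}$$

*where $\Pi$ ranges over all polynomials in $(s,t)$ of degree at most two.*

Statement (5.1) covers every choice of $\boldsymbol\theta$, even one made with knowledge of $c$. At $h\asymp n^{-1/6}$, the MTK is inconsistent in squared error for $|\rho|>2/3$, and in $L^r$ for $r>7/4$ in case (ii). At $h\asymp n^{-1/10}$, it is inconsistent in squared error for $|\rho|>4/5$. The DTK is consistent in all these cases with the same bandwidths.

**Remark 4.** *Enough oversmoothing makes the MTK consistent in squared error for a given Gaussian copula, but no fixed $a\in(0,1/2)$ works for all of them. These results do not conflict with the simulations of Wen and Wu. Their errors are computed on fixed interior grids, which the extreme observations eventually leave.*

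## 6 Concluding remarks

The quadratic taper corrects bias, but at the usual bandwidths it leaves intact the peaks that the multiplier magnifies. Discounting one observation removes these peaks and is rate optimal over the classes considered. The optimal bandwidth depends on $\kappa$ when $r\ge r_\kappa$, and we have not treated its selection from the data. Losses with $r>2$, non-diagonal bandwidth matrices and finite sample performance also remain to be studied.

# Appendices

## A Assumptions

**Assumption 1.** *The sample is i.i.d. with continuous margins. Its copula has a density $c\in L^r([0,1]^2)$, where $1<r\le2$.*

**Assumption 2.** *The bandwidth satisfies $n^{-1/2}\le h\le n^{-a_0}$ for some $a_0>0$.*

**Assumption 3.** *For some $\kappa\in[0,1]$ with $\kappa(r-1)<1$ and some $R<\infty$,*

$$\mathbb P\{c(U,V)>Rx^\kappa\}\le1/x\qquad\text{for all }x\ge1.$$

**Assumption 4.** *The density $g$ is twice continuously differentiable and $\int|\nabla^2g|^rM^{r-1}dz\le R^r$, with the Frobenius norm for the Hessian.*

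Bandwidths are deterministic throughout the paper.

## B Proofs

We take $n$ large and write $\lesssim$ for inequality up to a constant. In B.1 and B.2, the constants and the required size of $n$ do not depend on $c$.

Put $\ell=\sqrt{6\log n}$ and $\nu(dz)=M_n(z)^q\,dz$. The function $\log M_n$ is $\ell$-Lipschitz, and we may assume $h\ell\le1/4$. Let $D=\{M\le n^3\}$. Outside $D$ we have $W\ge n\ge N$. Since $|\hat Z_i|\le2\sqrt{\log n}$, we also have $|z-\hat Z_i|\ge|z|/6$ there, so

$$\sum_i\hat k_i(z)\le ne^{-|z|^2/(72h^2)}<1,\qquad z\notin D. \tag{B.1}$$

### B.1 Two lemmas

The first lemma controls how far ranking moves an observation and how much closer it can bring two observations. Let $\varepsilon_i=\min\{1,|\hat Z_i-Z_i|/h\}$.

**Lemma 1.** *Under Assumptions 1 and 2, there is a random variable $\xi\ge1$ with $\mathbb E(\xi^m\mid Z_1,Z_2)\lesssim1$ for each fixed $m$, such that*

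$$M(\hat Z_1)\le\xi M(Z_1),\qquad \varepsilon_1\le\xi\min\{1,W(Z_1)/N\}^{1/2},$$

$$\xi|\hat Z_1-\hat Z_2|\ge\min\{|Z_1-Z_2|,1/\ell\}.$$

*Proof.* Condition on $Z_1,Z_2$. Write $s,s'$ for their first coordinates, $u=\Phi(s)$ and $u'=\Phi(s')$. By reflection assume $u\le1/2$, and put $\bar u=\max(u,1/n)$. Conditionally,

$$(n+1)\hat U_1\sim1+\mathbf 1_{\{u'<u\}}+\mathrm{Bin}(n-2,u),$$

$$(n+1)|\hat U_1-\hat U_2|\sim1+\mathrm{Bin}(n-2,|u-u'|).$$

The first formula has an analogue for $1-\hat U_1$. For $B\sim\mathrm{Bin}(k,p)$ and an integer $m\ge1$, we have

$$\mathbb E(1+B)^{-m}\le m!\{(k+1)p\}^{-m},\qquad \mathbb E|B-kp|^m\lesssim(1+kp)^{m/2}.$$

Hence

$$\zeta=\max\Big\{1,\ \frac u{\hat U_1},\ \frac{1-u}{1-\hat U_1},\ \frac{|u-u'|}{|\hat U_1-\hat U_2|},\ |\hat U_1-u|\sqrt{n/\bar u}\Big\}$$

has uniformly bounded conditional moments of every order. Also $\hat U_1\le2\zeta\bar u$.

The function $I=\phi\circ\Phi^{-1}$ is concave and vanishes at $0$ and $1$. Therefore

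$$\min\Big\{\frac pu,\frac{1-p}{1-u}\Big\}\le\frac{I(p)}{I(u)}\le\max\Big\{\frac pu,\frac{1-p}{1-u}\Big\}. \tag{B.2}$$

In particular $I(p)\ge I(u)/\zeta$ for $p$ between $u$ and $\hat U_1$. This gives

$$\phi(\hat S_1)\ge\phi(s)/\zeta,\qquad |\hat S_1-s|\le\zeta^2\sqrt{\bar u/n}\,/\phi(s).$$

Mills' ratio gives $u\asymp\phi(s)/(1+|s|)$. If $W(Z_1)\le N$, then $|s|\le\ell$ and $nu\gtrsim(h\ell)^{-2}$. In that case $\bar u=u$ and $|\hat S_1-s|/h\lesssim\zeta^2\sqrt{W(Z_1)/N}$. If $W(Z_1)>N$, the assertion about $\varepsilon_1$ is trivial.

For the last assertion, note that $\phi$ varies by a bounded factor on any interval of length $1/\ell$ that meets $[-\ell,\ell]$. If $|\hat S_1-\hat S_2|\le1/\ell$, it follows that

$$|\hat U_1-\hat U_2|\lesssim I(\hat U_1)|\hat S_1-\hat S_2|\le2\zeta I(\bar u)|\hat S_1-\hat S_2|.$$

The second step uses (B.2) if $\hat U_1>\bar u$, and monotonicity of $I$ on $[0,1/2]$ otherwise. In the other direction,

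$$\zeta|\hat U_1-\hat U_2|\ge\max\{|u-u'|,(n+1)^{-1}\}\gtrsim I(\bar u)\min\{|s-s'|,1/\ell\}.$$

Here we use the first entry of the maximum if $u\ge1/n$. Otherwise we use the second, with $I(1/n)\lesssim\ell/n$. Thus $\zeta^2|\hat S_1-\hat S_2|\gtrsim\min\{|s-s'|,1/\ell\}$, and this also holds when $|\hat S_1-\hat S_2|>1/\ell$.

Define $\zeta'$ in the same way for the second coordinate, and take $\xi$ to be a large constant multiple of $(\zeta\zeta')^2$. $\square$

**Lemma 2.** *Let $G=\{z:Ng(z)\ge1\}$. Under Assumptions 1 and 2,*

$$\mathbb E\int_G|\hat g-g|^rd\nu+\mathbb E\int_{G^c}\big(\hat g-\tau\max_i\hat k_i\big)^rd\nu\lesssim\mathcal B+\mathcal V .$$

*Proof. Step 1: deterministic bounds.* The definition of $\mathcal V$ gives

$$\int_G\{\tau^r+(\tau g)^{r/2}\}d\nu+\int_{G^c}g^rd\nu+\int g^r\min(1,W/N)^{r/2}d\nu\lesssim\mathcal V. \tag{B.3}$$

Also $\mathcal V\ge1/n$, because $W\ge1$ and $\|c\|_r\ge1$.

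For an integer $k\ge1$ we have $\Delta_yg(z)=\sum_{|j|<k}(k-|j|)\Delta_{y/k}g(z+jy/k)$, with coefficients summing to $k^2$. Taking $k=\lceil|y|/h\rceil$ yields

$$\int|\Delta_yg|^rd\nu\le(1+|y|/h)^4e^{\ell|y|}\mathcal B.$$

Define $L(y)=h^{-2}(1+|y|/h)^{-7}e^{-\ell|y|}$. Then $\int L\lesssim1$ and

$$\iint L(y)|\Delta_yg(z)|^r\,dy\,\nu(dz)\lesssim\mathcal B. \tag{B.4}$$

Since $g\ge0$, we also have

$$g(z+y)\le2g(z)+|\Delta_yg(z)|. \tag{B.5}$$

*Step 2: known margins.* Define $k_i$ and $g^*$ like $\hat k_i$ and $\hat g$, with $Z_i$ in place of $\hat Z_i$. The Gaussian kernel is symmetric and is bounded by a constant multiple of $L$. Hence (B.4) gives $\int|\mathbb Eg^*-g|^rd\nu\lesssim\mathcal B$. Moreover,

$$(\operatorname{Var}g^*)^{1/2}\le(\tau\,\mathbb Eg^*)^{1/2}\le(\tau g)^{1/2}+\tau+|\mathbb Eg^*-g|.$$

As $r\le2$, it follows from (B.3) that $\mathbb E\int_G|g^*-g|^rd\nu\lesssim\mathcal B+\mathcal V$.

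*Step 3: reduction to pairs.* For $x_i\in[0,1]$,

$$\Big(\sum_ix_i-\max_ix_i\Big)^r\le\sum_ix_i\Big(\sum_{j\ne i}x_j\Big)^q, \tag{B.6}$$

$$\Big(\sum_i\varepsilon_ix_i-1\Big)_+^r\le r\sum_i\varepsilon_i^rx_i\Big(\sum_{j\ne i}x_j\Big)^q. \tag{B.7}$$

The first inequality is immediate. For the second, order the $\varepsilon_i$ increasingly and add the terms one at a time. By convexity, the $i$th increment of the left side is at most $r\varepsilon_ix_i(\sum_{j<i}\varepsilon_jx_j)^q$, and $\varepsilon_j\le\varepsilon_i$ in this sum.

Let $Q_i=\sum_{j\ne i}e^{-|Z_i-Z_j|/h}$, and define $\hat Q_i$ likewise from the $\hat Z_j$. Put $x=|z-Z_i|/h$. The triangle inequality gives

$$\sum_{j\ne i}\sqrt{k_j(z)}\lesssim\sum_{j\ne i}e^{-|z-Z_j|/h}\le e^xQ_i.$$

Since $M_n(z)\le e^xM_n(Z_i)$ and $\sqrt{k_i(z)}=e^{-x^2/4}$, we obtain

$$\sqrt{k_i(z)}\Big(\sum_{j\ne i}\sqrt{k_j(z)}\Big)^qM_n(z)^q\lesssim\{M_n(Z_i)Q_i\}^qe^{-|z-Z_i|/h}. \tag{B.8}$$

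The same bound holds with hats.

Define $\beta(x)=h^{-2}\int_{G^c}e^{-|z-x|/h}dz$, which is at most $2\pi$. Considering $\varepsilon_i<1$ and $\varepsilon_i=1$ separately shows that $\beta(\hat Z_i)\lesssim\beta(Z_i)+\varepsilon_i^r$. Also $\sqrt{k_i}$ is $1/h$-Lipschitz in its center, so

$$|\hat k_i-k_i|\le\varepsilon_i\big(k_i^{1/2}+\hat k_i^{1/2}\big).$$

On $G$, apply (B.7) with $x_i=k_i^{1/2}$ and with $x_i=\hat k_i^{1/2}$. On $G^c$, apply (B.6) with $x_i=\hat k_i\le\hat k_i^{1/2}$. Integrating (B.8) then gives

$$\int_G|\hat g-g^*|^rd\nu+\int_{G^c}\big(\hat g-\tau\max_i\hat k_i\big)^rd\nu\lesssim\tau^r\nu(G)+\mathcal T,$$

where

$$\mathcal T=\frac{h^2}{N^r}\sum_i\{\beta(Z_i)+\varepsilon_i^r\}\big[\{M_n(Z_i)Q_i\}^q+\{M_n(\hat Z_i)\hat Q_i\}^q\big].$$

*Step 4: the expectation of $\mathcal T$.* Put

$$\omega=\beta+\min(1,W/N)^{r/2},\qquad A=\{\beta(Z_1)+\varepsilon_1^r\}M_n(\hat Z_1)^q.$$

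Lemma 1 gives $A\le\xi^3\omega(Z_1)M_n(Z_1)^q$. For any fixed $m\ge7$, it also gives

$$e^{-|\hat Z_1-\hat Z_2|/h}\lesssim\xi^m\{h^2L(Z_1-Z_2)+(h\ell)^m\}.$$

By Hölder's inequality and the exchangeability of observations $2,\dots,n$,

$$\begin{aligned}\mathbb E(A\hat Q_1^q\mid Z_1)&\le\mathbb E(A\mid Z_1)^{1-q}\,\mathbb E(A\hat Q_1\mid Z_1)^q\\&\lesssim\omega(Z_1)M_n(Z_1)^q\{N(L*g)(Z_1)+n(h\ell)^m\}^q .\end{aligned}$$

The term of $\mathcal T$ without hats obeys the same bound, because $e^{-|y|/h}\lesssim h^2L(y)$. By Assumption 2 we can fix $m$ so that $n^{4q}(h\ell)^{mq}\le1/n$. Then

$$\mathbb E\mathcal T\lesssim\int\omega g\,(L*g)^qd\nu+\frac1n\lesssim\int\omega g^rd\nu+\mathcal B+\mathcal V .$$

The last step uses $g(L*g)^q\le g^r+(L*g)^r$, (B.5), Jensen's inequality and (B.4).

Finally, $e^{-|y|/h+\ell|y|}\lesssim h^2L(y)$. Hence Fubini's theorem, (B.4) and (B.5) give

$$\int\beta g^rd\nu\lesssim\int_{G^c}\int L(y)g(z+y)^r\,dy\,\nu(dz)\lesssim\int_{G^c}g^rd\nu+\mathcal B .$$

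With (B.3), this shows $\mathbb E\mathcal T\lesssim\mathcal B+\mathcal V$. Steps 2 and 3 now yield the lemma. $\square$

### B.2 Proof of Theorem 1

*Proof.* By (B.1), $\hat c_d=0$ outside $D$. The loss there is $\int_{D^c}g^rM^q\le\mathcal V$. Inside $D$ we have $M=M_n$, and

$$|(\hat g-\tau)_+-g|\le\begin{cases}|\hat g-g|+\tau&\text{on }G,\\ \hat g-\tau\max_i\hat k_i+g&\text{on }G^c.\end{cases}$$

Lemma 2 and (B.3) give the risk bound.

If $N\to\infty$, then $\mathcal V\to0$ by dominated convergence. To see that $\mathcal B\to0$, approximate $g$ in $L^r(M^qdz)$ by a continuous function with compact support. For that function the claim follows from uniform continuity. The approximation error is controlled uniformly in $n$, because $M_n\le M$ and translations by $|y|\le h$ have norm at most $e^{h\ell}$ on $L^r(\nu)$. $\square$

### B.3 Proof of Theorem 2

*Proof.* Let $\lambda(y)=y$ if $\kappa<1$, and $\lambda(y)=y\log y$ if $\kappa=1$. Put

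$$v(N)=N^{-r/2}\int_2^Ny^{r/2-1}\lambda(y)^{-\delta}dy .$$

The condition $r<r_\kappa$ is equivalent to $\delta>r/2$. In the five cases defining $\psi_n$, the order of $v(N)$ is respectively

$$N^{-r/2},\quad N^{-r/2}\log N,\quad N^{-r/2}(\log N)^{1/3},\quad N^{-\delta},\quad(N\log N)^{-\delta}.$$

For the stated bandwidth we therefore have $h^{2r}\asymp v(N)\asymp\psi_n$, and Assumption 2 holds.

*Upper bound.* The identity

$$\Delta_yg(z)=\int_{-1}^1(1-|x|)\,y^\top\nabla^2g(z+xy)\,y\,dx$$

gives $\mathcal B\lesssim h^{2r}$. It remains to show that $\mathcal V\lesssim v(N)$.

Let $Z$ have density $g$, put $H=g^{-1}+W$, and evaluate functions at $Z$ inside probabilities and expectations. Then

$$\mathcal V=\frac r2N^{-r/2}\int_0^Ny^{r/2-1}\,\mathbb E(c^q;H>y)\,dy .$$

Integrating the quantile bound in Assumption 3 shows that, for every event $F$,

$$\mathbb E(c^q;F)\le R^q\,\mathbb P(F)^\delta/\delta. \tag{B.9}$$

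It thus suffices to prove $\mathbb E(c^q;H>2y)\lesssim\lambda(y)^{-\delta}$ for large $y$.

Define $s_0>1$ by $(1+s_0)\phi(s_0)=2/y$, so that $s_0^2\asymp\log y$. The event $\{W>y\}$ is contained in $F=\{\max(|S|,|T|)>s_0\}$, and

$$\mathbb P(F)\lesssim\phi(s_0)/s_0\asymp(y\log y)^{-1}.$$

By (B.9), it remains to treat $\{g<1/y\}\cap F^c$. If $\kappa=1$, its contribution is at most

$$y^{-r}\Big(\int_{-s_0}^{s_0}\phi^{-q}\Big)^2\lesssim y^{-r}\phi(s_0)^{-2q}s_0^{-2}\asymp(y\log y)^{-\delta}.$$

For any $\kappa$, the set $\{M>m\}$ has area at most $2\pi/m$ in the unit square. Splitting according to whether $c>Ry^\kappa$ gives

$$\mathbb P(M>y^{1+\kappa})\le(1+2\pi R)/y. \tag{B.10}$$

By (B.9), this event contributes $O(y^{-\delta})$. The rest of $\{g<1/y\}$ contributes at most

$$y^{-r}\int_{M\le y^{1+\kappa}}M^qdz\le\frac{2\pi}q\,y^{-r+q(1+\kappa)}=\frac{2\pi}q\,y^{-\delta}.$$

This settles $\kappa<1$. Theorem 1 now gives the upper bound.

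*Lower bound: a base copula.* Put $b(z)=1+\frac{1-\kappa}{1+\kappa}|z|^2$ and, for $j=1,2,3$,

$$\Omega_j=\{z:\ s,t\ge j,\ |s^2-t^2|\le b(z)/j\}.$$

Define

$$w(z)=\begin{cases}e^{-|z|^2/(2+2\kappa)},&\kappa<1,\\ |z|e^{-|z|^2/4},&\kappa=1.\end{cases}$$

On the circle $|z|=\varrho$, the angular measure of $\Omega_j$ is at most of order $1$ if $\kappa<1$ and of order $\varrho^{-2}$ if $\kappa=1$. These orders are exact for large $\varrho$. Substitute $y=1/w$ in polar coordinates, using $M\asymp y^{1+\kappa}$ if $\kappa<1$ and $M\asymp y^2\log y$ if $\kappa=1$. For each fixed $d>0$ this gives

$$N^{-r/2}\int_{\Omega_j\cap\{w\ge d/N\}}w^{r/2}M^qdz\asymp v(N). \tag{B.11}$$

Multiplying smooth cutoffs in $s$, $t$ and $(s^2-t^2)/b(z)$ gives a function $0\le\chi\le1$, symmetric in $s$ and $t$, which equals one on $\Omega_2$ and zero outside $\Omega_1$. For a small constant $\epsilon>0$, let

$$f=\epsilon\chi w,\qquad f_1(s)=\int f(s,t)\,dt.$$

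The derivatives of $f$ of order $j\le2$ are $O(\epsilon|z|^jw)$. On $\Omega_1$ we have $|z|^2/(2+2\kappa)\ge s^2/2-1/4$. Consequently

$$|f_1^{(j)}(s)|\lesssim\epsilon(1+|s|)^j\phi(s),\qquad j=0,1,2.$$

For $\kappa<1$, this follows by integrating in $t$ from the lowest point of the section of $\Omega_1$, which is at most $s$. For $\kappa=1$, the section has length $O(1/s)$ and $w\lesssim s\phi(s)$ on it.

Now define

$$g_0(s,t)=\Big(1+\int f\Big)\phi(s)\phi(t)+f(s,t)-f_1(s)\phi(t)-\phi(s)f_1(t).$$

Both margins of $g_0$ are standard normal. For small $\epsilon$, we have $f+1/(2M)\le g_0\le f+2/M$.

*Lower bound: perturbations.* Take the squares of a grid of side $h$ that meet $\Omega_3\cap\{w\ge1/N\}$, and call their centers $z_j=(s_j,t_j)$. On these squares $h|z|\to0$ uniformly. They therefore lie in $\Omega_2\cap\{w\ge1/(2N)\}$, and $w$ and $M$ vary by at most a factor of two on each.

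Fix a nonzero, smooth, odd function $\gamma$ supported in $(-1/2,1/2)$, with $|\gamma|\le1$. For signs $\sigma_j=\pm1$, set

$$p_j(z)=\epsilon^2\sqrt{\frac{w(z_j)}N}\ \gamma\Big(\frac{s-s_j}h\Big)\gamma\Big(\frac{t-t_j}h\Big),\qquad g_\sigma=g_0+\sum_j\sigma_jp_j .$$

Each $p_j$ has zero margins, and $|p_j|\le f/2$ for small $\epsilon$. Hence $c_\sigma=Mg_\sigma$ is a copula density.

We check Assumption 4. The term $\phi(s)\phi(t)$ contributes at most $\sqrt6$ to $\|M\nabla^2g_\sigma\|_r$. The other terms of $g_0$ contribute $O(\epsilon)$. For $f$, the integral converges because $\delta>0$ is equivalent to $q<r/(1+\kappa)$. By (B.11), the perturbations contribute $O(\epsilon^2h^{-2}v(N)^{1/r})=O(\epsilon^2)$. The total is below $4$ for small $\epsilon$.

We check Assumption 3. Since $c_\sigma\le2+2fM$, the inequality $c_\sigma>4x^\kappa$ implies $fM>x^\kappa$ and $g_\sigma\le4f$. It suffices to show that $\int_{fM>x^\kappa}f\lesssim\epsilon/x$. Take $2\pi\epsilon<1$.

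- If $\kappa=0$, the region is empty.
- If $0<\kappa<1$, the region lies in $\{w<1/x\}$, over which $w$ integrates to $2\pi(1+\kappa)/x$.
- If $\kappa=1$, the region lies in $\Omega_1\cap\{|z|>\varrho_x\}$, where $\varrho_xe^{\varrho_x^2/4}=x$. The integral is then $\lesssim\epsilon\int_{\varrho_x}^\infty e^{-\varrho^2/4}d\varrho\le2\epsilon/x$.

Thus every $c_\sigma$ belongs to $\mathcal C(r,\kappa,R)$ when $\epsilon$ is small.

We finish with Assouad's argument (Tsybakov, 2009, Section 2.7). If two sign vectors differ only at $j$, the chi-square divergence between their densities is at most $8\int p_j^2/f\lesssim\epsilon^3/n$. For small $\epsilon$, the total variation distance between the two sample distributions is then at most $1/2$. For any estimate, the two losses on the $j$th square sum to at least $2\|Mp_j\|_r^r$, by convexity. Averaging over signs and summing over squares gives

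$$\max_\sigma\mathbb E_\sigma\|\tilde c-c_\sigma\|_r^r\ge\frac12\sum_j\|Mp_j\|_r^r\gtrsim v(N),$$

where the last step is (B.11). The margins are the same for all $\sigma$ and may be taken as known. $\square$

### B.4 Proof of Theorem 3

*Proof.* In rotated coordinates, $Z=(\sqrt{1+\kappa}\,A_1,\sqrt{1-\kappa}\,A_2)$ with $A_1,A_2$ independent standard normal. Then

$$c(Z)=(1-\kappa^2)^{-1/2}e^{\kappa(A_1^2-A_2^2)/2}.$$

Since $\mathbb P(e^{A_1^2/2}>x)\le1/x$, Assumption 3 holds. Assumption 4 holds by Remark 3. The upper bounds in B.3, with $r=2$, give $\mathcal B+\mathcal V\lesssim h^4+N^{\kappa-1}$.

*Step 1: reduction to a sum of multipliers.* Let $d=\tau(\sum_i\hat k_i^2)^{1/2}$. We have $\tau\max_i\hat k_i\le d\le\hat g$ and $d\le\sqrt{\tau\hat g}$. Therefore

$$\big||\hat g-g|-d\big|\le\begin{cases}2|\hat g-g|+\sqrt{\tau g}+\tau&\text{on }G\cap D,\\ g+\hat g-\tau\max_i\hat k_i&\text{elsewhere.}\end{cases}$$

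Lemma 2, (B.1) and (B.3) now give

$$\big|\,\|\hat c_t-c\|_2-\|Md\|_2\,\big|^2=O_p(h^4+N^{\kappa-1}). \tag{B.12}$$

Since $M(x+y)=M(x)e^{x^\top y+|y|^2/2}$ and $h\max_i|\hat Z_i|\to0$, Gaussian integration gives

$$\|Md\|_2^2=\frac{1+o(1)}{4\pi n^2h^2}\sum_iM(\hat Z_i). \tag{B.13}$$

*Step 2: the sum with known margins.* We have

$$\Big(\frac{M(Z)}{2\pi}\Big)^{1/(1+\kappa)}=e^{A_1^2/2}\cdot e^{(1-\kappa)A_2^2/(2+2\kappa)}.$$

The first factor has tail asymptotic to $1/(y\sqrt{\pi\log y})$. The second is independent of it, has mean $\{(1+\kappa)/(2\kappa)\}^{1/2}$, and has a finite moment of some order above one. By Breiman's (1965) lemma, the tail of the product is asymptotic to this mean times the tail of the first factor.

Thus $M(Z)$ has a regularly varying tail of index $\alpha=1/(1+\kappa)<1$, and $n\mathbb P\{M(Z)>2\pi m_n\}\to1$ for

$$m_n=n^{1+\kappa}\Big(\frac{1+\kappa}{2\pi\kappa\log n}\Big)^{(1+\kappa)/2}.$$

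Sums of nonnegative i.i.d. variables with such a tail and normalization converge to the law with Laplace transform $\exp\{-\Gamma(1-\alpha)x^\alpha\}$ (Feller, 1971, Section XIII.6). Hence $\sum_iM(Z_i)/(2\pi m_n)\xrightarrow{d}\Lambda$.

*Step 3: passage to ranks.* Fix $\epsilon>0$. By Lemma 1 and Karamata's theorem, for large $n$,

$$\mathbb E\sum_i\{M(\hat Z_i)+M(Z_i)\}\mathbf 1_{\{M(Z_i)\le\epsilon m_n\}}\lesssim\epsilon^{1-\alpha}m_n .$$

The expected number of remaining observations is bounded. Each of them satisfies

$$(1+\kappa)(A_1^2+A_2^2)-2\kappa A_2^2=|Z|^2\ge(2+2\kappa-o(1))\log n .$$

For any $\epsilon'>0$, all $n$ observations satisfy $A_1^2+A_2^2\le(2+\epsilon')\log n$ with probability at least $1-n^{-\epsilon'/2}$. On this event the remaining observations have $\kappa A_2^2\le(\epsilon'+o(1))\log n$. Also

$$\max(|S|,|T|)\le\sqrt{(1+\kappa)/2}\,|A_1|+|A_2|.$$

For small $\epsilon'$, the right side is at most $\sqrt{2\alpha'\log n}$ with a constant $\alpha'<1$.

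Uniformly over observations in this range, $n\min(U_i,1-U_i,V_i,1-V_i)\to\infty$. By Chebyshev's inequality and (B.2), $M(\hat Z_i)/M(Z_i)\to1$ in conditional probability given $Z_i$, uniformly in the same range. A union bound makes this simultaneous over the remaining observations. Letting $\epsilon\downarrow0$ gives

$$\sum_i\{M(\hat Z_i)-M(Z_i)\}=o_p(m_n).$$

By (B.13), $2n^2h^2m_n^{-1}\|Md\|_2^2\xrightarrow{d}\Lambda$. Since $\kappa>0$ and $6a>1-\kappa$,

$$h^4\log^2n+N^{\kappa-1}=o\{m_n/(n^2h^2)\}. \tag{B.14}$$

Together with (B.12), this proves the theorem for the TKE.

*Step 4: the taper.* If $\boldsymbol\theta=O_p(h^2)$, the exponential taper is $1+O_p(h^2\log n)$ uniformly on $D$. By (B.1), the contributions of $D^c$ to $\eta$ and to the norms of the two estimators are of smaller order than any power of $n^{-1}$. Hence, for any copula and $1<r\le2$,

$$\eta=1+O_p(h^2\log n),\qquad\|\hat c_m-\hat c_t\|_r=O_p(h^2\log n)\,\|\hat c_t\|_r. \tag{B.15}$$

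As $\|\hat c_t\|_2\le\|c\|_2+\|\hat c_t-c\|_2$, (B.14) shows that the limit is unchanged. $\square$

### B.5 Proof of Theorem 4

*Proof. The case $(\kappa+2a)q<1$.* We have

$$\|\hat c_t-\hat c_d\|_r^r=\int\min(\hat g,\tau)^rM^q\le\tau^q\int\hat gM^q\lesssim\frac1{nN^q}\sum_iM(\hat Z_i)^q .$$

Take $0<p\le q$ with $p<1/(1+\kappa)$. Lemma 1 and (B.10) show that $\mathbb EM(\hat Z_1)^p$ is bounded. Hence

$$\sum_iM(\hat Z_i)^q\le\Big\{\sum_iM(\hat Z_i)^p\Big\}^{q/p}=O_p(n^{q/p}).$$

If $q<1/(1+\kappa)$, choose $p=q$. Otherwise choose $p$ close to $1/(1+\kappa)$. In both cases $q/p-1-q(1-2a)<0$, so $\|\hat c_t-\hat c_d\|_r\to0$ in probability. Theorem 1 and (B.15) give consistency.

*The case $(\kappa+2a)q>1$.* For every $\epsilon'>0$, with probability tending to one,

$$\sum_iM(\hat Z_i)\ge n^{1+\kappa-\epsilon'}. \tag{B.16}$$

In case (i), this follows from Steps 2 and 3 of B.4, where the limit of the sum does not involve $h$. In case (ii), put $u_n=\log n/n$. With probability tending to one, some observation lies in $[0,u_n]^2$, and each margin has at most $2\log n$ observations below $u_n$. Both pseudo-data of that observation are then at most $2u_n$. Its multiplier is at least $I(2u_n)^{-2}=n^{2-o(1)}$, which gives (B.16).

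Let $\|\Pi\|$ be the sum of the absolute coefficients of $\Pi$. If $\|\Pi\|\le\epsilon'$, then $e^\Pi\ge n^{-6\epsilon'}$ on $D$. Use $\hat g^r\ge\tau^r\sum_i\hat k_i^r$ and integrate the $i$th term over $|z-\hat Z_i|\le h$. As $q\le1$, (B.16) yields

$$\|e^\Pi\hat c_t\|_r^r\gtrsim n^{-6r\epsilon'}\frac{h^2}{N^r}\Big\{\sum_iM(\hat Z_i)\Big\}^q\gtrsim n^{(\kappa+2a)q-1-13\epsilon'} .$$

Fix $\epsilon'$ so small that the exponent is positive. Since $\|c\|_r<\infty$, the error diverges in probability, uniformly over $\|\Pi\|\le\epsilon'$. By (B.15), this includes the MTK with $\boldsymbol\theta=O_p(h^2)$.

It remains to treat $\|\Pi\|>\epsilon'$. Choose a bounded set $K\subset\mathbb R^2$ of positive area $|K|$ on which $c\ge1$. There is a constant $b_0>0$ such that every nonzero $\Pi$ satisfies $|\Pi|>b_0\|\Pi\|$ on a subset of $K$ of area at least $|K|/2$. Otherwise, compactness would produce a polynomial of unit norm that vanishes on a set of positive area.

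On that subset, $|e^\Pi-1|\ge b_1$, where $b_1=1-e^{-b_0\epsilon'}$. By Theorem 1 and the bound $|\hat c_t-\hat c_d|\le\tau M$, the part of $K$ where $|\hat c_t/c-1|>b_1/4$ has area $o_p(1)$. This part does not depend on $\Pi$.

With probability tending to one, therefore, every $\Pi$ with $\|\Pi\|>\epsilon'$ satisfies $|e^\Pi\hat c_t-c|\ge b_1/2$ on a subset of $K$ of area at least $|K|/4$. Since $M$ is bounded on $K$, the $L^r$ error is then bounded below by a positive constant. This proves (5.1). $\square$
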